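# Computing the Margin of Imprecision for Nested Accumulated Bounds in Weighted Transition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a modal μ-calculus that places lower and upper bounds on sums and averages of vector weights, positive or negative, accumulated in nested registers. Its exact model-checking problem is undecidable. We allow every weight an error of ε, and define the *margin* of a formula as the supremum of the ε at which it holds. We prove that the margin is computable on finite systems with rational weights. Hence a single algorithm decides model checking at every rational ε other than the margin itself. With one register, approximating the margin is ExpTime-complete. The same holds for satisfiability, provided that weights are bounded and the formula never resets a register. As a consequence, the values of mean-payoff expression games can be approximated to any precision. Finally, we show that an error allowance growing sublinearly with path length leaves model checking undecidable.

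## 1. Introduction

Weighted transition systems (WTSs) describe how a system spends and gains resources. When the weights come from physical measurements, they are known only within some tolerance. Hansen, Larsen, Mardare and Pedersen [HLMP18] therefore proposed a logic that speaks only of lower and upper bounds on the weight of a transition. They closed their paper by asking for an extension with fixed points and accumulated weights, possibly negative.

Such an extension meets an immediate obstacle. Two accumulated weights that can be compared with zero are the counters of a Minsky machine, and very small temporal logics with such comparisons are already undecidable [BCHK14]. Yet that simulation needs sums to remain exact along arbitrarily long paths. If each weight is known up to ε, a sum of $t$ weights is known only up to $\varepsilon t$.

In this paper we show that this loss of precision makes the problem algorithmically solvable. Our logic is the modal μ-calculus with registers that accumulate weights in $\mathbb R^d$ and can be tested against linear bounds. The registers are *nested*: resetting one also resets those inside it. This covers any number of lexically scoped registers. A bound holds *at imprecision* $\varepsilon\ge0$ if it survives an error of ε in every accumulated weight.

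Our main contribution is that, for a finite WTS with rational weights, the supremum of the imprecisions at which a formula holds is computable (Theorem 5.2 and Corollary 5.3). There is no restriction on the dimension, the signs of the weights, the alternation of fixed points or the number of nested registers. The accumulated values are unbounded, and a specification may require them to oscillate forever.

The proof replaces a register by one that is divided by a constant whenever it grows large. A winning strategy in the resulting game cannot simply be replayed, because the real game makes arbitrarily many small moves for each abstract one. We show how to steer the real play so that it follows an abstract play. For nested registers, the steering must also fill in an unbounded range of intermediate scales.

Our second contribution delimits and applies this result.

- With one register, approximation is ExpTime-complete (Theorem 5.4).
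- The linear growth of the error is necessary: every sublinear allowance leaves the problem undecidable (Theorem 5.5).
- Values of mean-payoff expression games can be approximated (Corollary 5.6), although their threshold problem is undecidable [Vel15].
- Approximate satisfiability is ExpTime-complete for reset-free formulae and bounded weights (Theorem 6.1).

### Related Work.

Boker et al. [BCHK14] add assertions on accumulated sums and averages to temporal logic. They obtain decidability for the EF fragment, and undecidability once operators such as EG or EU are present. Recursive weighted logics [LMX18] have resettable resource variables, with non-negative weights and greatest fixed points. We keep signed weights and all fixed points, and ask for an approximate answer.

Games with conjunctions of mean-payoff conditions are decidable [VCD+15]. Velner [Vel15] proved undecidability for Boolean combinations and for the mean-payoff expressions of [CDE+10]. His positive results [Vel14] restrict one player to finite memory, whereas we place no restriction on strategies. The reduction in Theorem 5.5 borrows his idea of simulating a counter machine with a large unit.

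That noise can restore decidability is a familiar theme for hybrid systems [Frä99, AB01], where the arguments use a bounded state space. Fischer and Kaiser [FK12] approximate a quantitative μ-calculus on initialised hybrid systems. Colcombet and Daviaud [CD13] compare distance automata on finite words up to a relative error. To our knowledge, none of these methods treats infinite two-player games with unbounded counters tested from both sides.

Our steering argument descends from Blackwell's approachability [Bla56], from extremal aiming [KS88], and from Vieille's use of differential games for weak approachability [Vie92]. Rescaling a potential to absorb a fast-moving state resembles Evans's perturbed test functions [Eva89]. Here these ideas are combined with parity conditions, infinitely many scales and nested resets.

## 2. Model

Fix a set $\mathcal{AP}$ of atomic propositions and a number $d\ge1$ of resources.

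**Definition 2.1.** A *weighted transition system* is a tuple $\mathcal M=(S,\to,\ell)$, where $S$ is a non-empty set of states, ${\to}\subseteq S\times\mathbb R^d\times S$, and $\ell:S\to2^{\mathcal{AP}}$. It is *finite* if $S$ and $\to$ are finite. Systems given to algorithms are finite and have rational weights.

For $d=1$ and non-negative weights, this is the model of [HLMP18]. To accumulate weights we use registers $1,\dots,k$, with register 1 innermost.

**Definition 2.2.** A *valuation* $\xi$ gives each register $i$ a pair $(\mathrm{sum}_i,\mathrm{len}_i)\in\mathbb R^d\times\mathbb N$. The valuation $\xi+w$ adds $(w,1)$ to every register. The valuation $\xi[i]$ sets registers $1,\dots,i$ to zero and leaves the others unchanged.

**Example 2.3.** A sensor node has one state and two loops, whose weights record changes in energy and in unsent data. Harvesting has weight $(2,1)$, and transmitting has weight $(-1,-2)$. We want a schedule that never runs out of energy and never lets the backlog grow by more than 5. We also want to know how inaccurate the weights may be before no schedule can be guaranteed to work.

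## 3. Logic

**Definition 3.1.** Formulae with $k$ registers are given by
$$
\begin{aligned}
\varphi::={}&p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle I\rangle\varphi\mid[I]\varphi\mid X\mid\mu X.\varphi\mid\nu X.\varphi\\
&\mid{\downarrow_i}\,\varphi\mid a\cdot\mathrm{sum}_i+c\,\mathrm{len}_i\rhd r .
\end{aligned}
$$
Here $I$ is a product of $d$ intervals with rational or infinite endpoints, and $1\le i\le k$. In the last clause, called a *test*, $a\in\mathbb Q^d$ satisfies $\|a\|_1=1$, $c,r\in\mathbb Q$, and ${\rhd}\in\{\ge,>\}$. Formulae are closed and *guarded*: a modality lies between every occurrence of a variable and its binder.

We write $\Diamond,\Box$ when $I=\mathbb R^d$, and use the usual CTL abbreviations. Upper bounds are obtained by changing signs, and bounds on averages by taking $r=0$. Inequalities with $\|a\|_1\ne1$ are understood to be normalised.

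**Definition 3.2.** For $\varepsilon\in\mathbb R$, satisfaction *at imprecision* ε is defined on pairs $(s,\xi)$ by
$$
\begin{array}{lll}
s,\xi\models_\varepsilon\langle I\rangle\varphi&\text{iff}&s',\xi+w\models_\varepsilon\varphi\text{ for some }s\xrightarrow{w}s'\text{ with }w\in I,\\
s,\xi\models_\varepsilon{\downarrow_i}\,\varphi&\text{iff}&s,\xi[i]\models_\varepsilon\varphi,\\
s,\xi\models_\varepsilon a\cdot\mathrm{sum}_i+c\,\mathrm{len}_i\rhd r&\text{iff}&a\cdot\mathrm{sum}_i+c\,\mathrm{len}_i-\varepsilon\,\mathrm{len}_i\rhd r\text{ in }\xi .
\end{array}
$$
The modality $[I]$ is universal, the Boolean clauses are standard, and fixed points range over sets of pairs. We write $\mathcal M,s\models_\varepsilon\varphi$ when all registers start at zero. The *margin* is
$$
\rho(\mathcal M,s,\varphi)=\sup\{\varepsilon\mid\mathcal M,s\models_\varepsilon\varphi\}\in[-\infty,\infty].
$$

The exact semantics is $\models_0$. For $\varepsilon\ge0$, a test holds iff it holds after *every* change of at most ε to each coordinate of each accumulated weight. For $\varepsilon\le0$, it holds iff it holds after *some* change of at most $|\varepsilon|$. The intervals $I$ are always compared with the recorded weights. Tests occur positively, so a formula holds at every ε below its margin and fails at every ε above it.

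For $d=1$ and test-free $\varphi$, the modalities of [HLMP18] are
$$
L_r\varphi=\Diamond\varphi\wedge[(-\infty,r)]\neg\varphi,\qquad M_r\varphi=\Diamond\varphi\wedge[(r,\infty)]\neg\varphi .
$$
An accumulated version of $L_r\varphi$ is ${\downarrow_1}(EF\varphi\wedge AG(\neg\varphi\vee\mathrm{sum}_1\ge r))$.

A formula with freely named registers, each bound once and used only within its scope, also belongs to our logic. It suffices to number the binders from $k$ downwards according to their nesting depth.

**Example 3.3.** Write $\mathrm{sum}_1=(x,y)$. The requirement of Example 2.3 is $\nu X.(x\ge0\wedge y\le5\wedge\Diamond X)$. Alternating the two loops, starting with harvesting, satisfies it at $\varepsilon=1/2$. After any $t$ steps we have $x-y=t$, so satisfaction at ε requires $t\ge2\varepsilon t-5$ for all $t$. The margin is therefore $1/2$.

## 4. Games

We will remove the registers from the evaluation game one at a time. Removing a register leaves behind a scale factor, so we build such a factor into our games.

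In this section, vectors $z\in\mathbb R^D$ have a distinguished coordinate $z_0$, the *duration*. The norm $|z|$ is Euclidean, and $B\ge1$ is an integer.

**Definition 4.1.** A *scaled game* with $k\ge0$ registers and integer base $b\ge2$ is a finite directed graph with a non-terminal initial vertex and the following data.

- Each vertex is either terminal, or belongs to Eve or Adam and has an outgoing edge. A terminal vertex carries either a winner or a *test* $(i,\alpha,r)$, with $1\le i\le k$, $\alpha\in\mathbb Z^D$ and $r\in\mathbb Z$.
- Each edge has a priority in $\mathbb N$ and a weight $w\in\mathbb Z^D$ with $w_0\ge1$ and $|w|\le Bw_0$.
- Each edge is *level*, *rising*, or an *$i$-reset* for some $0\le i\le k$. The level edges form no cycle. Edges into terminal vertices are 0-resets.

The game is *plain* if every edge is a reset of duration 1.

A play maintains an *exponent* $j$ and registers $z^1,\dots,z^k$, all initially zero. Traversing an edge adds its *displacement* $b^jw$ to every register. Afterwards, a rising edge increments $j$, and an $i$-reset sets $j$ and $z^1,\dots,z^i$ to zero. In a plain game the exponent is always zero.

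**Definition 4.2.** For $\gamma\ge0$, Eve *γ-wins* if she has a strategy under which every play satisfies one of the following:

- it is infinite, and the greatest priority occurring infinitely often is even;
- it ends at a vertex whose winner is Eve;
- it ends at a test with $\alpha\cdot z^i+r\ge-\gamma z^i_0$.

The definition for Adam uses odd priorities, his own terminal vertices, and $\alpha\cdot z^i+r\le\gamma z^i_0$.

Both players may γ-win the same game. Our aim is to compute one who does. Let $A\ge1$ bound $|\alpha|$ and $|r|$ in all tests.

### 4.1. Excursions

Let $V$ be the vertex set, let $\omega$ be the greatest duration of an edge weight, and put $C=2|V|\omega$.

An *excursion* is a path, started at exponent zero, in which no edge except possibly the last is a reset. Its *height* is the greatest exponent it reaches, and $z(\pi)$ denotes its total displacement. At most $|V|$ edges are taken at each exponent. Thus a non-empty excursion of height $j$ satisfies
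$$
b^{j-1}\le z(\pi)_0\le Cb^j,\qquad |z(\pi)|\le Bz(\pi)_0 .\tag{1}
$$

The first lemma inserts $n$ additional scales into a strategy.

**Lemma 4.3 (Stretching).** For rational $\eta\in(0,1]$ one can compute $L\ge1$ with the following property. Let σ be a strategy for excursions from some vertex, let $a\ge1$, and let $n$ be a multiple of $L!$. The same player has a strategy that maintains, for the current excursion $\tilde\pi$, a σ-consistent *shadow* excursion π and an integer $0\le m\le n$ such that:

1. $\tilde\pi$ and π have the same last vertex and greatest priority, and their heights differ by $m$. If one ends with a reset, both end with that edge.
2. $|z(\tilde\pi)-b^mz(\pi)|\le\eta\,z(\tilde\pi)_0$.
3. If π has height less than $a$, then $m=0$. If it has height at least $a+L$, then $m=n$.

*Proof.* Partition the ball of radius $BC$ into finitely many cells of diameter at most $\eta/(2b)$. When an excursion π has just risen to exponent $j$, its *type* consists of its last vertex, its greatest priority, and the cell containing $z(\pi)/b^j$. Let $L=2^T$, where $T$ is the number of types. There are exponents $a\le j_1<j_2\le a+L$ at which the σ-consistent excursions realise the same set of types.

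The player starts with $m=0$, follows σ on the shadow, and appends each edge played to the shadow. Whenever the shadow rises to $j_2$ while $m<n$, it is replaced by a σ-consistent excursion of the same type that has just risen to $j_1$. At the same time, $m$ increases by $j_2-j_1$. This number divides $n$, so (1) and (3) of the statement follow.

Appending an edge does not change $z(\tilde\pi)-b^mz(\pi)$. A replacement made when the real exponent is $i$ changes it by at most $b^i\eta/(2b)$. Replacements occur at distinct real exponents. If the last occurs at $i$, their total effect is at most $\eta b^{i-1}\le\eta\,z(\tilde\pi)_0$. ∎

After division by $b^n$, a stretched excursion is approximately a multiple of its shadow. The multiplier varies between $b^{-n}$ and 1, so sums of displacements are distorted. Nevertheless, inequalities certified by a potential survive if the scales are inserted in the right place.

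**Lemma 4.4 (Potentials).** Given $\eta$, $L$ as above and $Q\ge1$, one can compute $\Gamma\ge1$ and $K_0$ with the following property. Let $g$ be a real function on a set of at most $Q$ elements. Let $f$ be a linear functional with $B\|f\|\le\Lambda$, where $\Lambda>0$, and let $n$ be a multiple of $L!$.

There are $a\ge1$ with $a+L\le K_0$, and a function $g'$ with $g-\Lambda\Gamma\le g'\le g$, such that the following holds. For all non-empty $\tilde\pi,\pi$ as in Lemma 4.3, and with $\hat z=b^{-n}z(\tilde\pi)$,
$$
g(u')-g(u)\ge f(z(\pi))\quad\Longrightarrow\quad g'(u')-g'(u)\ge f(\hat z)-5\Lambda\eta\hat z_0 .
$$
For plain games, both lemmas hold with $L=1$, $K_0=2$ and $\Gamma=Q$.

*Proof.* Choose an integer $S\ge 1$ with $\eta b^{S-1}\ge3Cb^L$. The intervals
$$
(\delta_1,\delta_2]=(\Lambda\eta b^{a-1},\,3\Lambda Cb^{a+L}],\qquad a=1+iS,\quad0\le i<Q^2,
$$
are disjoint. One of them therefore contains no difference $|g(u)-g(u')|$. Fix this $a$, and put $\Gamma=b^{Q^2S}$ and $K_0=Q^2S+L$.

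Since $\delta_2\ge3\delta_1$, the relation $|g(u)-g(u')|\le\delta_1$ is an equivalence. Let $c(u)$ be the least value of $g$ on the class of $u$. With $\lambda=b^{-n}$, define
$$
g'(u)=c(u)+\lambda\,(g(u)-c(u)).
$$
Then $0\le g-g'\le\delta_1\le\Lambda\Gamma$.

Write $z=z(\pi)$ and $\mu=\lambda b^m\in[\lambda,1]$, and assume $g(u')-g(u)\ge f(z)$. We claim that
$$
g'(u')-g'(u)\ge\mu f(z)-2\Lambda\eta\mu z_0 .\tag{2}
$$
By (1), we have $\delta_1\le\Lambda\eta z_0$ whenever π has height at least $a$. If its height is at least $a+L$, then $\mu=1$, and (2) follows from $0\le g-g'\le\delta_1$. Otherwise $|f(z)|\le\Lambda z_0\le\delta_2/3$, and there are three cases.

- *The classes of $u,u'$ differ.* Then $g(u')-g(u)>\delta_2$. Hence $g'(u')-g'(u)>\delta_2-\delta_1\ge\mu f(z)$.
- *The classes agree and $m=0$.* Then $g'(u')-g'(u)=\lambda(g(u')-g(u))\ge\mu f(z)$.
- *The classes agree and $m>0$.* Then π has height at least $a$. Moreover, $\mu f(z)\le\mu\delta_1$ and $g'(u')-g'(u)\ge-\mu\delta_1$, which gives (2).

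Lemma 4.3 gives $|\hat z-\mu z|\le\eta\hat z_0$. Thus $\mu z_0\le2\hat z_0$ and $\mu f(z)\ge f(\hat z)-\Lambda\eta\hat z_0$. Together with (2), this proves the implication.

In a plain game, an excursion is one edge and is its own shadow, so $\hat z=\lambda z$ and $|f(z)|\le\Lambda$. Take $a=1$. Form classes by sorting the values of $g$ and cutting at every gap larger than Λ, and define $g'$ by the same formula. Classes have diameter at most $Q\Lambda$. Within a class, the inequality is multiplied by λ. Between classes, $u'$ must lie in the higher one, and $g'(u')-g'(u)>\Lambda\ge f(\hat z)$. ∎

### 4.2. Eliminating a Register

Let $G$ have $k\ge1$ registers, and fix a rational $\theta\in(0,1/4]$. Put $\eta=\theta/(100B)$, and let $Q$ be $|V|$ times one more than the number of priorities. Take $L,\Gamma,K_0$ from the two lemmas. Choose the least integers $P\ge 1$ and $K>K_0$ such that
$$
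L!\mid P,\qquad\beta:=b^P>2+b\omega,\qquad\tau:=b^{K-1}\ge8B\Gamma/\theta .
$$
Finally, put
$$
Z=Cb^K,\qquad N=\lceil10^5B^3DZ/\theta^3\rceil .
$$
Note that $\Gamma\le\tau\le Z$.

We construct a scaled game $G'$ with base β. Its registers $1,\dots,k-1$ stand for registers $2,\dots,k$ of $G$. Its vertices are triples $(v,j,y)$, where $j$ and $y\in\mathbb Z^D$ store reduced versions of the exponent and the first register of $G$. The owner of $(v,j,y)$ is the owner of $v$. We keep only the vertices reachable from $(v_{\rm init},0,0)$.

An edge of $G$ from $v$ to $v'$ with weight $w$ gives an edge from $(v,j,y)$ with weight $b^jw$ and the same priority. Let $y'=y+b^jw$, and let $j'$ be the exponent updated as in $G$. The first applicable rule determines the kind and target of the new edge.

1. If $v'$ is terminal, it is a 0-reset to the terminal vertex $(v',0,y')$. A test on register 1 is replaced by a winner, namely Eve if $\alpha\cdot y'+r\ge0$ and Adam otherwise. Other tests and winners are retained.
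2. If the original edge is an $i$-reset with $i\ge1$, it is an $(i-1)$-reset to $(v',0,0)$.
3. If $y'_0\ge\beta N$, and either the original edge is a 0-reset or $j'\ge K+P$, it is a rising edge to $(v',\max\{j'-P,0\},\lfloor y'/\beta\rfloor)$. Rounding is coordinatewise.
4. Otherwise it is a level edge to $(v',j',y')$.

We cut a play of $G'$ into *phases*, each ending at a reset. We cut phases into *epochs*, each ending at the first edge that is not level. Let $J$ be the exponent of $G'$, and let $z'$ be its displacement since the phase began. The rounding errors form a geometric series, so at every point within a phase
$$
0\le z'/\beta^J-y\le2\ \text{ coordinatewise},\qquad y_0\ge N\ \text{ if }J\ge1 .\tag{3}
$$

**Lemma 4.5.** $G'$ is a scaled game with $k-1$ registers, and it can be computed from $G$ and θ.

*Proof.* Level edges increase $y_0$, so they form no cycle. Only finiteness needs further argument. Every rule preserves the property that $b^{j-1}\le y_0$ whenever $j\ge1$.

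Suppose an epoch starts with $y_0<\beta N$. The first edge that brings $y_0$ to at least $\beta N$ leaves it at most $(1+b\omega)\beta N$. If the epoch does not end there, then $j<K+P$. It then ends within a further stored duration of $Cb^{K+P}=\beta Z\le\beta N$. Hence $y_0\le(2+b\omega)\beta N$ throughout, and the next epoch again starts with $y_0<\beta N$.

This bounds $y_0$ and $j$. By (3), we also have $|y|\le B(y_0+2)+2\sqrt D$. ∎

We now come to the central lemma.

**Lemma 4.6 (Simulation).** If a player γ-wins $G'$, then that player $(2\gamma+2A\theta)$-wins $G$.

*Proof.* Fix a strategy σ with which the player γ-wins $G'$. While playing $G$, the player builds a σ-consistent play of $G'$, one epoch at a time. Each epoch will be matched by a finite segment of the real play that has the same greatest priority and ends with the same edge of $G$.

Let $z$ and $z'$ be the real and simulated displacements since the current phase began. Except inside the blocks defined below, we maintain
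$$
|z-z'|\le\theta z_0 .\tag{4}
$$
In an epoch with $J=0$ the player copies σ, and $z=z'$.

*Setting up an epoch.* Let $J\ge1$ and $n=PJ$. Until further notice, we measure displacements in units of $b^n=\beta^J$. Let $\mathcal H$ be the set of σ-consistent continuations of the simulated play within this epoch, including those that end it. This set is finite.

For $h\in\mathcal H$, let $\bar y(h)$ be the value of $z'$ after $h$. The *label* of $h$ consists of its last vertex of $G$ and its greatest priority, with a dummy priority if $h$ is empty. Call $h$ *resting* if it does not end the epoch and the most recent edge of the simulated play comes from a reset of $G$.

The player keeps a candidate $h\in\mathcal H$ with the same label as the real segment. The candidate may be replaced, and it becomes part of the simulated play only when it ends the epoch.

Outside blocks, a candidate that is not resting will have stored exponent at least $K$, and the real exponent will exceed it by $n$. The player then copies σ, which leaves $z-z'$ unchanged. Rule 3 preserves this relation between exponents, because it lowers the stored exponent by $P$ and raises $n$ by $P$. After a reset of $G$, both exponents are zero. From a resting candidate, the player plays a block.

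*Playing a block.* Let $x$ be the current value of $z$, and put $t=x_0$. By (3) and (4), $t\ge N/2$. First replace the candidate by a resting history $h^*$ with the same label for which $\bar y(h^*)$ is nearest to $x$. Put
$$
e=x-\bar y(h^*),\qquad\Delta(h)=\bar y(h)-\bar y(h^*),\qquad\Psi(h)=e\cdot\Delta(h)-2|\Delta(h)|^2 .
$$
By (4), $|e|\le\theta t$.

For each label $u$ of a resting history, choose a resting $h_u$ with that label that maximises Ψ, and put $g(u)=\Psi(h_u)$. For the current label $u_0$, minimality gives $e\cdot\Delta(h)\le|\Delta(h)|^2/2$. We may therefore take $h_{u_0}=h^*$, so that $g(u_0)=0$. Define
$$
R=\frac{\theta^2t}{80B},\qquad f(q)=e\cdot q-\frac{\theta^2t}{10}\,q_0,\qquad\Lambda=2B\theta t .
$$
Then $B\|f\|\le\Lambda$ and $5\Lambda\eta=\theta^2t/10$. The choice of $N$ gives
$$
2B^2Z\le\theta^2t/20,\qquad\Lambda\Gamma\le R^2 .\tag{5}
$$
Obtain $a$ and $g'$ from Lemma 4.4.

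After $h_u$, the strategy σ determines a strategy for an excursion of $G$ up to height $K$, since the epoch cannot end before that excursion resets or reaches height $K+P$. When the candidate is $h_u$, the player uses the stretching of this strategy given by Lemma 4.3. This continues until the shadow resets or reaches height $K$. Let $h'$ be $h_u$ extended by the shadow.

If $h'$ is resting, with label $u'$, the new candidate is $h_{u'}$. Otherwise it is $h'$. The block stops as soon as one of the following holds:

- (a) its real duration is at least τ;
- (b) the new candidate is resting and has $|\Delta|>R$;
- (c) the new candidate ends the epoch.

If the shadow reaches height $K$, then $m=n$, and the last real edge alone has duration at least τ. So (a) holds, and the exponents are related as promised. By (1), each real excursion and each shadow has duration at most $Z$. A block therefore contains at least one edge and has real duration $\ell\le2Z$.

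*The error over one block.* Every excursion in the block starts from some $h_u$ with $|\Delta(h_u)|\le R$. If $q$ is the displacement of its shadow, then (5) gives
$$
\Psi(h')=g(u)+e\cdot q-4\Delta(h_u)\cdot q-2|q|^2\ge g(u)+f(q).\tag{6}
$$
If $h'$ is resting, it follows that $g(u')-g(u)\ge f(q)$, so Lemma 4.4 applies. We add its conclusions over these excursions, using $g'\le g$ and $g'(u_0)\ge-\Lambda\Gamma$.

Only the last excursion can have a non-resting $h'$. For it we use (6) directly. Let $\hat q$ be its real displacement. If the shadow reaches height $K$, then $f(\hat q)\le f(q)+\Lambda\eta\hat q_0$. If it ends the epoch, then $f(\hat q)\le f(q)+2\Lambda Z$.

Let $X$ be the real displacement of the block and $h$ the final candidate. We obtain
$$
f(X)\le\Psi(h)+5\Lambda\eta\ell+\Lambda\Gamma+\Xi,
$$
where $\Xi=2\Lambda Z$ in case (c) and $\Xi=0$ otherwise. Equivalently,
$$
e\cdot X\le\Psi(h)+\theta^2t\ell/5+\Lambda\Gamma+\Xi .
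$$
Write $\Delta=\Delta(h)$. The new error is $e'=e+X-\Delta$. By (5), $2|X|^2\le4B^2Z\ell\le\theta^2t\ell/10$. Hence
$$
\begin{aligned}
|e'|^2&\le|e|^2+2e\cdot X-2e\cdot\Delta+2|X|^2+2|\Delta|^2\\
&\le|e|^2+\tfrac12\theta^2t\ell+2\Lambda\Gamma+2\Xi-2|\Delta|^2 .
\end{aligned}
$$
In case (a), the choice of τ gives $2\Lambda\Gamma\le\theta^2t\ell/2$. In case (b), (5) gives $2\Lambda\Gamma\le2|\Delta|^2$. In case (c), $2\Lambda\Gamma+2\Xi\le12B\theta Zt$. Thus the squared error grows by at most $\theta^2t\ell$, with an additional $12B\theta Zt$ at most once per epoch.

*The error over a phase.* We return to absolute units. The terms $\theta^2t\ell$ add up to at most $\theta^2z_0^2/2$, because $t$ is the time at the start of a block and the blocks are disjoint. Since $\beta^J\le2z_0/N$, the additional terms add up to at most
$$
12B\theta Zz_0\sum_{i\le J}\beta^i\le48B\theta Zz_0^2/N\le\theta^2z_0^2/2 .
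$$
This re-establishes (4) at the end of every block.

Every epoch ends. Indeed, $\mathcal H$ is finite, so (4) bounds the real duration, and each real edge has duration at least 1.

*The outcome.* If the real play is infinite, it has infinitely many epochs. The two plays have the same greatest priority in each epoch, so the same player satisfies the parity condition in both. If the real play is finite, both plays end at the same vertex of $G$, and only tests need checking.

A register $i\ge2$ holds a sum of displacements of entire phases. Its real and simulated values therefore satisfy (4). The required inequality passes from $G'$ to $G$, with γ replaced by $(1+\theta)\gamma+A\theta$.

A test on register 1 is evaluated exactly if $J=0$. If $J\ge1$, then (3) and (4) give
$$
|\alpha\cdot z+r-\beta^J(\alpha\cdot y+r)|\le A\bigl(\theta z_0+(2\sqrt D+1)\beta^J\bigr)\le2A\theta z_0 .
$$
By rule 1, the sign of $\alpha\cdot y+r$ favours our player. ∎

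**Theorem 4.7.** Given a scaled game $G$ and a rational $\gamma\in(0,1]$, one can compute a player who γ-wins $G$. If $G$ is plain and has one register, it suffices to solve a parity game with the same priorities and of size $(|G|ABD/\gamma)^{O(D)}$.

*Proof.* Apply the construction $k$ times with $\theta=\gamma/(2^{k+2}A)$. The result has no registers and no tests, so it is a finite parity game. Its winner can be computed, and 0-wins it. Applying Lemma 4.6 $k$ times shows that this player $(2^{k+1}-2)A\theta$-wins $G$, and hence γ-wins it.

For a plain game we may take $b=2$, $L=1$ and $\Gamma=Q$. Then $\beta=8$, and $N$ is polynomial in $|G|,B,D$ and $1/\theta$. The stored exponent is always zero, and $|y|=O(BN)$. ∎

## 5. Model Checking

### 5.1. Computing the Margin

We first express the tests of the logic as tests in a plain game. Fix rationals ε and $\delta>0$. Let $H$ be a positive integer such that ε, δ, and all numbers in weights and tests are multiples of $1/H$ of absolute value at most $H$.

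Put $D=d+2$. A move along a transition of weight $w$ receives the game weight $(1,1,Hw)$, and every other move receives $(1,0,0)$. A register then holds $(z_0,\mathrm{len},H\,\mathrm{sum})$.

**Lemma 5.1.** Suppose that $z_0\le n(\mathrm{len}+1)$ always holds, and put $\gamma=1/(3n)$. Every test of the logic can be encoded by a game test such that:

- Eve's inequality in Definition 4.2 implies that the test holds at $\varepsilon-\delta$;
- Adam's inequality implies that it fails at $\varepsilon+\delta$.

*Proof.* Put $q=a\cdot\mathrm{sum}+(c-\varepsilon)\mathrm{len}-r$. Use the integer affine form $2H^2q+1$ for a non-strict test, and $2H^2q-1$ for a strict one. Its value is odd, and is positive exactly when the test holds at ε.

If $\mathrm{len}=0$, then $\gamma z_0<1$ and the test does not depend on ε. Either player's inequality then determines the correct sign. If $\mathrm{len}\ge1$, then $1+\gamma z_0<2\,\mathrm{len}$. Since $\delta\ge1/H^2$, Eve's inequality gives $q>-\delta\,\mathrm{len}$, and Adam's gives $q<\delta\,\mathrm{len}$. ∎

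**Theorem 5.2 (Approximate model checking).** There is an algorithm that takes a finite WTS $\mathcal M$ with rational weights, a state $s$, a formula φ with any number of nested registers, and rationals ε and $\delta>0$. It returns *yes* or *no*, and
$$
\textit{yes}\ \Longrightarrow\ \mathcal M,s\models_{\varepsilon-\delta}\varphi,\qquad\qquad\textit{no}\ \Longrightarrow\ \mathcal M,s\not\models_{\varepsilon+\delta}\varphi .
$$

*Proof.* Form the usual evaluation game of the μ-calculus [EJ91] on pairs of a state and a subformula. Eve moves at disjunctions and diamonds, and Adam at conjunctions and boxes. A player with no available transition moves to a losing terminal vertex. Literals and tests lead to terminal vertices.

Assign weights as above. Make the move at $\downarrow_i$ an $i$-reset and every other move a 0-reset. This gives a plain game. For any $\varepsilon'$, we have $\mathcal M,s\models_{\varepsilon'}\varphi$ iff Eve wins when the tests are evaluated at $\varepsilon'$. This is the standard correctness of the evaluation game, applied to the structure of pairs $(s,\xi)$.

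By guardedness, Lemma 5.1 applies with $n=|\varphi|+2$. Use Theorem 4.7 to compute a player who γ-wins, and answer *yes* iff it is Eve. Her strategy wins the evaluation game at $\varepsilon-\delta$, whereas a γ-winning strategy for Adam wins it at $\varepsilon+\delta$. ∎

**Corollary 5.3.** For the inputs of Theorem 5.2, one can decide whether the margin ρ is $-\infty$, finite or $\infty$, and approximate it to any precision when it is finite. One algorithm decides $\mathcal M,s\models_\varepsilon\varphi$ for every rational $\varepsilon\ne\rho$.

*Proof.* Let $E$ be the greatest absolute value of a weight coordinate, plus the greatest $|c|+|r|$ in a test. When $\mathrm{len}\ge1$, all tests fail for $\varepsilon>E$ and hold for $\varepsilon<-E$. When $\mathrm{len}=0$, they do not depend on ε. Satisfaction is therefore constant on each of these two rays, and one call to Theorem 5.2 determines it there. Calls on a fine grid approximate a finite margin.

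For the last claim, run the algorithm at $(\varepsilon+\delta,\delta)$ and at $(\varepsilon-\delta,\delta)$, for $\delta=1,\frac12,\frac14,\dots$. A *yes* in the first call proves satisfaction at ε, and a *no* in the second refutes it. One of these occurs if $\varepsilon\ne\rho$. ∎

In particular, the algorithm solves every instance of *exact* model checking whose margin is not zero.

**Theorem 5.4.** For formulae with one register and numbers in binary, the problem of Theorem 5.2 is ExpTime-complete. It reduces to a parity game of size $(|\mathcal M||\varphi|dH)^{O(d)}$ with the priorities of the ordinary evaluation game.

*Proof.* The size bound follows from Theorem 4.7. The game has exponential size and polynomially many priorities, so it can be solved in exponential time.

For hardness we use countdown games, which are ExpTime-complete [JSL08]. Such a game has a finite graph with positive integer labels and a target $c\ge2$, all in binary. In each round, Eve chooses a label available at the current vertex, and Adam chooses an edge with that label. Eve wins if the chosen labels sum to exactly $c$.

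Represent a round by two transitions, the first weighted by Eve's label and the second by zero. Consider
$$
\mu X.\bigl((c-\tfrac12\le\mathrm{sum}_1\le c+\tfrac12)\vee\Diamond\Box X\bigr).
$$
At every test, $\mathrm{len}_1\le2\,\mathrm{sum}_1$. It follows that, both at $\varepsilon=1/(8c)$ and at $\varepsilon=-1/(8c)$, the two inequalities hold exactly when $\mathrm{sum}_1=c$. A call with $\varepsilon=0$ and $\delta=1/(8c)$ decides the game. ∎

### 5.2. Sublinear Imprecision

For $F:\mathbb N\to\mathbb R_{\ge0}$, define $\models_F$ by subtracting $F(\mathrm{len}_i)$, rather than $\varepsilon\,\mathrm{len}_i$, in each test. If $F(t)=\delta t$ with $\delta>0$, Theorem 5.2 gives an algorithm that accepts when $\models_F$ holds and rejects when $\models_0$ fails. No slower growth suffices.

**Theorem 5.5.** Let $F(t)=o(t)$. No algorithm accepts all instances with $\mathcal M,s\models_F\varphi$ and rejects all instances with $\mathcal M,s\not\models_0\varphi$. It is also undecidable whether $\rho(\mathcal M,s,\varphi)>0$. Both statements hold for $d=6$ and reset-free formulae with a single least fixed point.

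*Proof.* Take a two-counter machine that starts with zero counters and decrements only after a successful non-zero test. We use resources $U,u,c_1,c_2,e,\Sigma$.

A *loop* is a state with a self-loop of a specified weight and an exit of weight zero. A *check* is a state labelled by a proposition $p_T$, where $T$ is a conjunction of tests. The formula is
$$
\mu X.\Bigl(\bigwedge_T(\neg p_T\vee T)\wedge(\mathit{halt}\vee\Diamond X)\Bigr).
$$
For a linear form $y$, the gadget $\mathrm{Near}(y)$ performs four steps:

1. Loop, adding 1 to $e$ and Σ.
2. Check $-e\le y\le e$.
3. Loop, subtracting 1 from $e$.
4. Check $e\le0$.

The system begins by adding 1 to $U$ one or more times. It then follows the machine's control graph.

- To increment or decrement counter $i$, it loops adding 1 to $u$ and $\pm1$ to $c_i$, runs $\mathrm{Near}(u-U)$, loops subtracting 1 from $u$, and runs $\mathrm{Near}(u)$.
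- The zero branch checks $2c_i\le U$, and the non-zero branch checks $2c_i\ge U$.
- The halting state checks $4\Sigma\le U$.

Suppose the formula holds exactly. Each gadget is entered with $e\le0$, so the tolerance in its step 2 is at most the amount it adds to Σ. An update changes $c_i$ by $\pm U$, up to the tolerances of the gadgets immediately before and after its first loop. Each gadget is charged at most once. Thus $|c_i-Un_i|\le U/4$ between updates, where $n_i$ is the counter value along the chosen instructions. All branches are therefore correct, and the machine halts.

Conversely, suppose it halts after at most $n\ge1$ updates. For an integer $m\ge1$, take $U=32nm$ and perform all updates exactly. In each gadget, raise $e$ to $m$ and then lower it to $-m$. Then $\Sigma\le U/8$, and every normalised test holds with slack at least $m/5$. The path has length at most $C'm$, where $C'$ is independent of $m$. Hence $\rho\ge1/(5C')$. For large $m$, we also have $F(t)\le m/5$ for all $t\le C'm$, so $\models_F$ holds. ∎

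### 5.3. Mean-Payoff Expressions

Consider a finite turn-based game with weights in $\mathbb Q^d$. For a play, let $m_i$ be the limit inferior of the running average of coordinate $i$. A *mean-payoff expression* $\mathcal E$ is built from the $m_i$ using maximum, minimum, sum and negation [CDE+10]. Limits superior are obtained by negating a coordinate. The *value* is the supremum of the payoffs that Eve can guarantee with arbitrary strategies.

**Corollary 5.6.** The value of a finite turn-based game with rational weights and a mean-payoff expression as payoff can be approximated to any precision.

*Proof.* Compute a Lipschitz constant κ of $\mathcal E$ for the maximum norm. Fix a rational threshold $q$, and a finite grid of mesh δ covering all possible averages. Let $A_i$ denote the running average of coordinate $i$. Consider the following condition: for some grid point $c$ with $\mathcal E(c)\ge q$ and for all $i$,
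$$
A_i\ge c_i-\delta\ \text{ eventually always},\qquad A_i\le c_i+\delta\ \text{ infinitely often}.
$$
If $\mathcal E(m)\ge q+\kappa\delta$, the nearest grid point satisfies it at imprecision $\delta/4$. If it holds at imprecision $-\delta/4$, then $\mathcal E(m)\ge q-2\kappa\delta$.

After each move, let Eve announce a set of these tests. Adam may end the play by challenging one of them. Otherwise, a deterministic parity automaton for the condition reads the announcements. This is a plain game with one register.

Apply Lemma 5.1 with $\varepsilon=0$ and precision $\delta/4$, and then Theorem 4.7. If Eve γ-wins, all her announcements hold at $-\delta/4$, so she guarantees $q-2\kappa\delta$. If Adam γ-wins, she cannot guarantee $q+\kappa\delta$: otherwise she would defeat his strategy by announcing the tests that hold at $\delta/4$. Varying $q$ and δ approximates the value. ∎

## 6. Satisfiability

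A reset-free formula tests the resource levels reached since the initial state. Such formulae lack the finite model property, even with a positive margin. For example, consider
$$
AG\,\Diamond\top\ \wedge\ AG\,AF(\mathrm{sum}_1\ge\tfrac12\mathrm{len}_1)\ \wedge\ AG\,AF(\mathrm{sum}_1\le-\tfrac12\mathrm{len}_1).
$$
It holds at imprecision $1/4$ on a path with rapidly growing blocks of weights $1$ and $-1$. It has no finite model at imprecision 0, because averages converge along an ultimately periodic path. Enumerating finite models therefore cannot give the next theorem.

We use two standard facts about a μ-calculus formula ψ over a finite action set $\mathcal W$ [SE89, EJ91, MS95].

- Every tree model of ψ has a subtree with the same root and degree at most $|\psi|$ that is still a model.
- Among trees of this degree, the models are recognised by a nondeterministic parity tree automaton with polynomially many priorities. It can be constructed in time $(2|\mathcal W|)^{\mathrm{poly}(|\psi|)}$.

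**Theorem 6.1.** Given a reset-free formula φ and rationals $W>0$, ε and $\delta>0$, one can return an answer in exponential time such that:

- if it is *yes*, then φ has a model at $\varepsilon-\delta$ with weights in $[-W,W]^d$;
- if it is *no*, then φ has no such model at $\varepsilon+\delta$.

The problem is ExpTime-hard.

*Proof.* Without resets all registers agree, so we use just one. Choose an integer $H'\ge2/\delta$ such that $W$ and all finite endpoints in the modalities are multiples of $2/H'$. Let $\mathcal W$ consist of the vectors in $[-W,W]^d$ whose coordinates are multiples of $1/H'$.

Every weight in the cube can be rounded to $\mathcal W$, moving each coordinate by at most $\delta/2$, without changing which boxes $I$ contain it. Unfolding and rounding thus turns a model at $\varepsilon+\delta$ into a tree model over $\mathcal W$ at $\varepsilon+\delta/2$.

Regard the tests as fresh propositions, which occur only positively, and take the tree automaton for the resulting formula. In its emptiness game, Eve chooses a transition, consisting of a node label and a tuple of successors with their weights. Adam either moves to a successor or challenges a test in the label. A player who cannot move loses. This is a plain game with one register and two moves per transition. Apply Lemma 5.1 with precision $\delta/2$, and then Theorem 4.7.

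If Eve γ-wins, her strategy unfolds to an accepted tree. Every test in its labels holds at $\varepsilon-\delta/2$, since Adam could challenge it. By positivity, the tree is a model at $\varepsilon-\delta$.

Suppose instead that Adam γ-wins and that a tree model over $\mathcal W$ exists at $\varepsilon+\delta/2$. Label its nodes with the tests true at that imprecision. Prune it to degree $|\varphi|$, which preserves the accumulated values at the remaining nodes. By following an accepting run, Eve satisfies the parity condition and survives every challenge. This contradicts Adam's strategy.

The emptiness game has exponential size, so the parity game of Theorem 4.7 does too. It has polynomially many priorities, which gives the time bound. Hardness already holds without tests, by the ExpTime-hardness of μ-calculus satisfiability [FL79]. ∎

## 7. Concluding Remarks

We have shown that fixed points, accumulated weights and negative weights can be verified together once imprecision is taken into account. For a finite system and a formula with nested registers, one algorithm settles every rational level of imprecision except possibly the margin itself. Theorem 5.5 shows that the exception cannot be removed, and that the error allowance cannot be made sublinear.

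Several questions remain. Each elimination step costs a bounded number of exponentials, so our algorithm for $k$ registers takes time bounded by a tower of height $O(k)$. We have no matching lower bound.

Our proof also depends on nesting. If an outer register can be reset while an inner one survives, the scale of the play can decrease gradually, and Lemma 4.3 no longer applies. We do not know whether the margin is then computable. Satisfiability for formulae with resets raises a similar difficulty, because obligations started at different times overlap on the same path.
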